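# A Square Law Relating Bayes Risk Estimation to Pattern Classification for Convex or Bounded Families of Densities

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Good density estimates yield a good classifier and a good estimate of the Bayes risk. This paper proves converses to both statements. The class densities are arbitrary members of a family that is convex or has an integrable envelope. The priors are balanced, as equal priors are under the (0,1) loss, and all errors are worst-case errors. No smoothness or entropy condition is imposed. Under these assumptions, classification and density estimation admit the same polynomial rates, up to logarithmic factors. Estimating the Bayes risk can be easier, but only by a square law: if it can be estimated at the rate $n^{-a}$, $0<a\le 1$, then it can be attained at the rate $n^{-a/(2-a)}$, again up to logarithmic factors. For convex families, two equiprobable classes, and the (0,1) loss, all possible combinations of the three rate exponents are determined, and the square law is sharp. For families that are neither convex nor enveloped, both converses can fail completely.**

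## I. Introduction

Consider $M$ pattern classes with known prior probabilities $\eta_i>0$ and unknown densities $f_1,\dots,f_M$ with respect to a $\sigma$-finite measure $\lambda$ on a measurable space $S$. All that is known about the densities is that each belongs to a given family $\mathcal F$. Let $L(i,j)\in[0,1]$ be the cost of decision $j$ when the class is $i$. The risk of a rule $\psi$ and the Bayes risk are

$$R(\psi)=\int\sum_i\eta_iL(i,\psi(x))f_i(x)\,d\lambda,\qquad R_B=\min_\psi R(\psi).$$

Suppose that $n$ independent samples from each class are available. Write $\|f-g\|=\frac12\int|f-g|\,d\lambda$. The minimax errors of Bayes risk estimation, classification, and density estimation are

$$B_n=\inf_{\hat R}\sup_{f_1,\dots,f_M\in\mathcal F}E|\hat R-R_B|,$$

$$C_n=\inf_{\hat\psi}\sup_{f_1,\dots,f_M\in\mathcal F}\{ER(\hat\psi)-R_B\},\qquad D_n=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|.$$

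Procedures are jointly measurable and may be randomized. The estimate $\hat f$ is a density computed from $n$ samples of $f$.

Chen and Fu [1] estimated $R_B$ through density estimates and compared the result with the error count of a trained classifier; see also [2]. Each of these methods passes through a problem that appears harder than finding a single number. One would like to know how much is lost in this way. In particular, can the Bayes risk be known long before it can be attained?

Without a restriction on the distributions, no rate of Bayes risk estimation can be guaranteed [3]. With restrictions, the comparison has been made for particular kinds of families. Marron [4] found the optimal classification rate for smooth densities. Yang [5] proved that classification is as hard as estimating the posterior probability under a sufficient condition satisfied by Besov, Lipschitz, and bounded variation classes. Direct estimators of the Bayes risk for smooth densities are studied in [6]. For $L_1$ norms of smooth signals [7], [8] and $L_1$ distances on finite alphabets [9], [10], direct estimation gains logarithmic factors over substitution. In certain $d$-dimensional linear models the gain is much larger, since about $\sqrt d$ samples reveal an accuracy that takes about $d$ samples to achieve [11].

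Square relations between testing and estimation have also been found for several regular families [12] and for orthosymmetric convex sets in the Gaussian sequence model [13]. A similar relation occurs in simultaneous communication complexity [14].

The present paper makes the comparison under two weak assumptions.

*Assumption 1:* Either $\mathcal F$ is convex, or it has an *envelope*, that is, a function $G$ with $K=\int G\,d\lambda<\infty$ and $f\le G$ for all $f\in\mathcal F$.

*Assumption 2:* The priors are *balanced*. This means that $R_0=\min_j\sum_i\eta_iL(i,j)$ is attained by two decisions $j,j'$ with $L(\cdot,j)\ne L(\cdot,j')$.

Any uniformly bounded family on a set of finite measure has an envelope. Some condition like Assumption 2 is needed, since one class could otherwise dominate everywhere and make the Bayes rule constant. Assumption 2 is in force throughout. The results are as follows.

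1) Under Assumption 1, each of $B_n$, $C_n$, $D_n$ tends to zero if and only if $\mathcal F$ is totally bounded in $L_1$ (Theorem 3).

2) Under Assumption 1, $C_n=O(n^{-a})$ implies $D_n=O((n^{-1}\log^2n)^a)$ (Theorems 1 and 4).

3) Under Assumption 1, $B_n=O(n^{-a})$ with $0<a\le1$ implies that $C_n$ and $D_n$ are $O((n^{-1}\log^4n)^{a/(2-a)})$ (Theorems 2 and 4). Thus root-$n$ estimation of the Bayes risk forces cube-root classification, up to logarithms.

4) For convex families, two equiprobable classes, and the (0,1) loss, these relations and the elementary ones describe exactly which rate exponents occur (Theorem 5).

5) Without Assumption 1, the Bayes risk may be estimable exponentially fast while no classifier is uniformly much better than guessing (Theorem 6).

## II. Classification and Risk Estimation with Density Estimates

The direct implications are standard and are recorded first. All three minimax errors are nonincreasing in $n$.

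*Lemma 1:* $B_n\le D_n$, $C_n\le2D_n$, and $B_{2n}\le C_n+n^{-1/2}$.

*Proof:* Replacing each $f_i$ by $\hat f_i$ changes the risk of every rule by at most $\sum_i\eta_i\|\hat f_i-f_i\|$. The Bayes risk and the Bayes rule of the estimated densities therefore give the first two inequalities. For the third, train a rule on half of the samples and average its losses on the other half, with class weights $\eta_i$. ∎

The sample-mean form of the estimate in [1] behaves in the same way. Let $p=\sum_i\eta_if_i$, let $\gamma_B=p^{-1}\min_j\sum_i\eta_iL(i,j)f_i$ be the conditional Bayes risk, and define $\hat\gamma$ likewise from the $\hat f_i$, with $0/0=0$. Then

$$|\hat\gamma-\gamma_B|\,p\le2\sum_i\eta_i|\hat f_i-f_i|.$$

Hence the leave-one-out mean of $\hat\gamma$, with one sample of each class omitted at a time, has error at most $n^{-1/2}$ plus four times the error of the density estimates.

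The converses use only a subproblem involving two densities. By Assumption 2, the classes can be numbered so that

$$\kappa=\eta_1|L(1,j)-L(1,j')|>0.$$

Let $R(\psi;f,g)$ and $R_B(f,g)$ denote the risks when $f_1=f$ and $f_2=\dots=f_M=g$.

*Lemma 2:* For all densities $f$ and $g$,

$$R_0-\|f-g\|\le R_B(f,g)\le R_0-\kappa\|f-g\|. \tag{1}$$

*Proof:* Decision $l$ at a point contributes

$$\eta_1L(1,l)(f-g)+g\sum_i\eta_iL(i,l)$$

to the integrand of the risk. This is at least $-(g-f)_++R_0g$, which gives the lower bound. For the upper bound, use only $j$ and $j'$. Choose the one with the smaller $L(1,\cdot)$ where $f>g$, and the other elsewhere. ∎

Let $N(\tau)\ge1$ be the smallest number of samples from each of $f,g\in\mathcal F$ with which some test distinguishes $f=g$ from $\|f-g\|>\tau$, with both worst-case error probabilities at most $1/4$. Let $n_B(\tau)=\min\{n\ge1:B_n\le\tau\}$. Reject equality when an estimate of the Bayes risk falls below $R_0-\kappa\tau/2$. By (1) and the Markov inequality, this test shows that

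$$N(\tau)\le M\,n_B(\kappa\tau/10). \tag{2}$$

## III. Reduction to a Random Density

In this section and the next, $\mathcal F$ has an envelope with integral $K$. Densities and integrals are taken with respect to the probability measure $d\mu=G\,d\lambda/K$, so that $0\le f\le K$.

Let $F$ be a random member of $\mathcal F$ with a finitely supported distribution $\pi$. Given $F$, let $X_1,X_2,\dots$ be independent samples from $F$, and write $X^t=(X_1,\dots,X_t)$. At time $t$, let $F'$ be a second draw from the conditional distribution of $F$ given $X^t$, conditionally independent of $F$. Define

$$\bar f_t=E(F\mid X^t),\qquad \Delta_t=E\|F-F'\|.$$

The number $\Delta_t$ measures how much remains unknown after $t$ samples. By the Jensen inequality,

$$E\|F-\bar f_t\|\le\Delta_t. \tag{3}$$

*Lemma 3:* i) $\Delta_t$ is nonincreasing in $t$. ii) $D_m\le\sup_\pi\Delta_m$.

*Proof:* For fixed $x$ and $y$, the sequence $p_t(x,y)=\Pr\{F(x)>y\mid X^t\}$ is a martingale, and

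$$\Delta_t=\int\!\!\int_0^K E\{p_t(x,y)(1-p_t(x,y))\}\,dy\,d\mu(x).$$

The concavity of $p(1-p)$ proves i).

For ii), consider the nonrandomized density estimates based on $m$ samples that take values in $[0,K]$. They form a closed, bounded, convex subset of $L_2(\mu^{m+1})$, which is weakly compact. For each $f$, the expected error is a convex, norm-continuous function on this set. Its sublevel sets are therefore weakly compact.

Fix $v>\sup_\pi\Delta_m$ and a finite subfamily of $\mathcal F$. Suppose that no estimate has expected error at most $v$ throughout this subfamily. The separating hyperplane theorem then gives a distribution $\pi$ on it under which every estimate has average error at least $v$. This contradicts (3) for the estimate $\bar f_m$. Thus the sublevel sets at height $v$ have the finite intersection property, and some estimate belongs to all of them. ∎

It remains to show that $\Delta_t$ decreases quickly for every $\pi$. This will be done by applying a good classifier, or a good test, to the pair $(F,F')$.

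## IV. Converse Theorems

Fix $0<\varepsilon\le1/2$, and put

$$\Lambda=\log(eK/\varepsilon),\qquad h=\lceil\log_2(1/\varepsilon)\rceil.$$

*Theorem 1:* If $\mathcal F$ has an envelope with integral $K$, then for every $n$,

$$D_m\le\frac2\kappa C_n+\varepsilon\qquad\text{for }m=Mnh\lceil80\Lambda/\kappa^2\rceil.$$

*Proof:* Fix $\pi$ and put $\nu=Mn$. The first step shows that a good classifier forces $\bar f_s$ to move.

At time $s$, draw $\nu$ new samples from each of $F$ and $F'$. Given $X^s$ and both new sets, the conditional means of $F$ and $F'$ are $\bar f_{s+\nu}$ and a copy $\bar f'_{s+\nu}$ with the same conditional distribution given $X^s$. The new samples suffice to train a rule $\hat\psi$ for the subproblem $(F,F')$. Since $R(\psi;f,g)$ is linear in $(f,g)$, the lower bound in (1) gives

$$ER(\hat\psi;F,F')=ER(\hat\psi;\bar f_{s+\nu},\bar f'_{s+\nu})\ge R_0-2E\|\bar f_{s+\nu}-\bar f_s\|.$$

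The upper bound in (1) gives $ER_B(F,F')\le R_0-\kappa\Delta_s$. Taking procedures whose worst-case excess risks approach $C_n$, one obtains

$$\kappa\Delta_s\le C_n+E\int|\bar f_{s+\nu}-\bar f_s|. \tag{4}$$

The second step limits the total movement. It is an elementary form of the $L\log L$ inequality for martingale square functions [15]. Suppose that $\Delta_t\ge\varepsilon$, and put

$$J=\lceil80\Lambda/\kappa^2\rceil,\qquad W_j=\bar f_{t+j\nu}-\bar f_t,\quad 0\le j\le J.$$

At each $x$ this is a martingale with $W_0=0$ and $|W_j|\le K$. By (3) and the Jensen inequality, $E\int|W_j|\le2\Delta_t$. The function

$$\Phi(u)=\int_0^{|u|}\log(1+y/\Delta_t)\,dy$$

satisfies $\Phi''(u)=1/(\Delta_t+|u|)$, and $\Phi(u)\le\Lambda|u|$ for $|u|\le K$. Expand $\Phi(W_j)$ about $W_{j-1}$. The linear term has mean zero, so

$$2\Lambda\Delta_t\ge E\int\Phi(W_J)\ge\sum_{j=1}^JE\int\frac{(W_j-W_{j-1})^2}{2(\Delta_t+|W_j|+|W_{j-1}|)}.$$

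By the Cauchy–Schwarz inequality, the right side is at least

$$\frac1{10\Delta_t}\sum_{j=1}^J\Big(E\int|W_j-W_{j-1}|\Big)^2.$$

Hence, for some $j$,

$$E\int|W_j-W_{j-1}|\le\Delta_t\sqrt{20\Lambda/J}\le\kappa\Delta_t/2.$$

Apply (4) with $s=t+(j-1)\nu$, and use Lemma 3 i). This gives

$$\Delta_{t+J\nu}\le C_n/\kappa+\Delta_t/2.$$

Start from $\Delta_0\le1$ and repeat $h$ times. Either $\Delta_t$ falls below $\varepsilon$ along the way, or $\Delta_m\le2C_n/\kappa+2^{-h}$. Lemma 3 completes the proof. ∎

An estimate of the Bayes risk does not say where the two densities differ, so (4) is not available for it. It does detect whether two sets of samples came from the same density. The next proof shows that such dependence is used up as $t$ grows. The telescoping of conditional information that it employs is known as the pinning or correlation-rounding argument [16], [17].

*Theorem 2 (Square Law):* Let $\mathcal F$ have an envelope with integral $K$, suppose that $N(\varepsilon)<\infty$, and put $k=\lceil8\log(1/\varepsilon)\rceil$. Then $D_m\le10\varepsilon$ and $C_m\le20\varepsilon$ for

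$$m=h\left\lceil4k^2\Lambda\int_\varepsilon^1N(\tau)^2\,d\tau\right\rceil. \tag{5}$$

By (2), the conclusion also holds with $Mn_B(\kappa\tau/10)$ in place of $N(\tau)$.

*Proof:* Fix $\pi$. Let $I$ denote mutual information and $\operatorname{KL}$ the Kullback–Leibler divergence. Define

$$i_s=I(F;X_{s+1}\mid X^s)=E\operatorname{KL}(F,\bar f_s).$$

Let $U$ and $V$ be the two successive blocks of $n$ samples following $X^s$. They are independent given $F$ and $X^s$. The chain rule and exchangeability give

$$\begin{aligned}I_s(n):=I(U;V\mid X^s)&=I(F;V\mid X^s)-I(F;V\mid X^s,U)\\&=\sum_{j=0}^{n-1}(i_{s+j}-i_{s+j+n}).\end{aligned}$$

All terms are finite because $\pi$ has finite support. The case $n=1$ shows that $i_s$ is nonincreasing. Summation over $s$ then telescopes, and

$$\sum_{s\ge t}I_s(n)\le n^2i_t. \tag{6}$$

To bound $i_t$, put $g=(1-\varepsilon)\bar f_t+\varepsilon$. Since

$$E\operatorname{KL}(F,g)=i_t+E\operatorname{KL}(\bar f_t,g),$$

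one has $i_t\le E\int\{F\log(F/g)-F+g\}$. The integrand is at most $(F-g)\log(K/\varepsilon)$ where $F\ge g$, and at most $g-F$ elsewhere. Therefore, by (3),

$$i_t\le\Lambda E\|F-g\|\le\Lambda(\Delta_t+\varepsilon). \tag{7}$$

Now fix $\tau\ge\varepsilon$ and take $n=kN(\tau)$. By the Hoeffding inequality, a majority of $k$ independent tests has both error probabilities at most $e^{-k/8}\le\varepsilon$. Let $A$ be the event that this majority rejects equality when applied to $(U,V)$.

Let $\mathbb P$ be the distribution of $(X^s,U,V)$. Let $\mathbb Q$ be the distribution obtained by drawing $V$ from $F'$ instead of $F$. Under $\mathbb Q$, the two blocks are conditionally independent given $X^s$, with the same conditional marginals as under $\mathbb P$. Thus

$$\operatorname{KL}(\mathbb P,\mathbb Q)=I_s(n),\qquad\mathbb P(A)\le\varepsilon,\qquad\mathbb Q(A)\ge\Pr\{\|F-F'\|>\tau\}-\varepsilon.$$

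The standard inequalities

$$\big(\sqrt{\mathbb Q(A)}-\sqrt{\mathbb P(A)}\big)^2\le\int\big(\sqrt{d\mathbb Q}-\sqrt{d\mathbb P}\big)^2\le\operatorname{KL}(\mathbb P,\mathbb Q)$$

give $\mathbb Q(A)\le2\mathbb P(A)+2I_s(n)$. Consequently,

$$\Pr\{\|F-F'\|>\tau\}\le3\varepsilon+2I_s(kN(\tau)).$$

Integration over $\tau$ yields

$$\Delta_s\le4\varepsilon+2\int_\varepsilon^1I_s(kN(\tau))\,d\tau.$$

Put $w=m/h$ and average over $s=t,\dots,t+w-1$. By Lemma 3 i), (6), and (7),

$$\Delta_{t+w}\le4\varepsilon+\frac{2k^2\Lambda(\Delta_t+\varepsilon)}w\int_\varepsilon^1N(\tau)^2\,d\tau\le\frac92\varepsilon+\frac12\Delta_t.$$

After $h$ repetitions, $\Delta_m\le9\varepsilon+2^{-h}\le10\varepsilon$. Lemmas 3 and 1 finish the proof. ∎

## V. Convex Families and Rates of Convergence

A convex family need not have an envelope. However, if its members can be told apart, it nearly has one.

*Lemma 4:* Let $\mathcal F$ be convex, $0<\delta\le1/2$, and $N(\delta/8)<\infty$. There is a family $\tilde{\mathcal F}$ with an envelope whose integral is at most

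$$2\{1+N(\delta/8)^2+32/\delta^2\},$$

such that every member of either family is within $\delta$ of a member of the other. Each of $B_n,C_n,D_n$ differs from its counterpart $\tilde B_n,\tilde C_n,\tilde D_n$ by at most $(Mn+2)\delta$.

*Proof:* Start with any $g_0\in\mathcal F$. Having chosen $g_0,\dots,g_{j-1}$, put $G_{j-1}=\max(g_0,\dots,g_{j-1})$, and choose $g_j\in\mathcal F$ with $\int(g_j-G_{j-1})_+\,d\lambda>\delta$ if this is possible. Suppose that $H\ge1$ such steps can be made.

For independent uniform signs $\sigma_j$, define two members of $\mathcal F$ by

$$g_\sigma=\frac1H\sum_{j=1}^H\Big(\frac{1+\sigma_j}2g_j+\frac{1-\sigma_j}2g_0\Big),\qquad g=Eg_\sigma.$$

Since $E|\sum_j\sigma_ja_j|\ge\max_j|a_j|$,

$$E\|g_\sigma-g\|\ge\frac1{4H}\int\max_j|g_j-g_0|\,d\lambda\ge\frac1{4H}\int(G_H-g_0)\,d\lambda>\frac\delta4.$$

Changing one sign changes $\|g_\sigma-g\|$ by at most $1/H$, so its variance is at most $1/(4H)$. By the Chebyshev inequality, it exceeds $\delta/8$ except with probability at most $16/(H\delta^2)$.

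Apply the test with $n_0=N(\delta/8)$ samples to the pair $(g_\sigma,g)$. It rejects with probability at least $3/4-16/(H\delta^2)$. On the other hand, a sample from $g_\sigma$ or $g$ can be generated by first choosing an index $j$ uniformly. When the $n_0$ indices are distinct, averaging over $\sigma$ makes the two sampling schemes identical. The rejection probability is therefore at most $1/4+n_0^2/(2H)$. It follows that

$$H\le n_0^2+32/\delta^2.$$

The construction thus stops with a function $G$ satisfying $\int G\,d\lambda\le1+n_0^2+32/\delta^2$ and $\int(f-G)_+\,d\lambda\le\delta$ for all $f\in\mathcal F$. Let $\tilde{\mathcal F}$ consist of the densities

$$\tilde f=\min(f,G)\Big/\int\min(f,G)\,d\lambda.$$

Then $\tilde f\le2G$ and $\|f-\tilde f\|\le\delta$. Passing between the families changes the distribution of the samples by at most $Mn\delta$ in total variation. It changes each of the three error criteria, which may be taken in $[0,1]$, by at most $2\delta$. ∎

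*Theorem 3:* Under Assumptions 1 and 2, the following are equivalent: i) $B_n\to0$; ii) $C_n\to0$; iii) $D_n\to0$; iv) $\mathcal F$ is totally bounded in $L_1$.

*Proof:* Minimum distance estimates are uniformly consistent on every totally bounded family [18], so iv) implies iii). Lemma 1 shows that iii) implies ii) and that ii) implies i).

Assume i), and fix $0<\varepsilon\le1/2$. By (2), $N(\tau)$ is finite for all $\tau>0$. Choose $n$ with $B_n\le\kappa\varepsilon/20$, and then $\delta$ with $(Mn+2)\delta\le\kappa\varepsilon/20$. Take $\tilde{\mathcal F}$ from Lemma 4 in the convex case, and $\tilde{\mathcal F}=\mathcal F$ otherwise. Then $\tilde B_n\le\kappa\varepsilon/10$. By (2) and Theorem 2, there are an $m$ and a density estimate with expected error at most $11\varepsilon$ throughout $\tilde{\mathcal F}$.

Consider members of $\tilde{\mathcal F}$ at mutual distances greater than $44\varepsilon$. The corresponding events $\{\|\hat f-f\|\le22\varepsilon\}$ are disjoint. Each has probability at least $1/2$ under its own $f$. With $K$ and $\mu$ defined for $\tilde{\mathcal F}$ as in Section III, each therefore has probability at least $1/(2K^m)$ under $\mu^m$. There can be at most $2K^m$ such members. Hence finitely many balls of radius $45\varepsilon$ cover $\mathcal F$. ∎

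*Theorem 4:* Let Assumptions 1 and 2 hold.

i) If $C_n=O(n^{-a})$ for some $a>0$, then $D_m=O((m^{-1}\log^2m)^a)$.

ii) If $B_n=O(n^{-a})$ for some $0<a\le1$, then $C_m$ and $D_m$ are $O((m^{-1}\log^4m)^{a/(2-a)})$.

*Proof:* In either case, Lemma 1 and (2) show that $N(\tau)$ is bounded by a polynomial in $1/\tau$. Given a large $m$, apply Lemma 4 with $\delta=m^{-1-a}$ if $\mathcal F$ is convex. Otherwise take $\tilde{\mathcal F}=\mathcal F$. The envelope satisfies $\log K=O(\log m)$, and the minimax errors of the two families differ by $O(m^{-a})$ at all sample sizes $n\le m$. Thus the assumed rate holds for $\tilde{\mathcal F}$ at those sample sizes, with a constant independent of $m$.

For i), apply Theorem 1 to $\tilde{\mathcal F}$ with $\varepsilon=m^{-a}$ and $n=\lfloor cm/\log^2m\rfloor$, where $c>0$ is a small constant.

For ii), put $\varepsilon=c'(m^{-1}\log^4m)^{a/(2-a)}$. Since $\varepsilon^{-1/a}=o(m)$, inequality (2) gives $\tilde N(\tau)=O(\tau^{-1/a})$ for $\tau\ge\varepsilon$. The sample size in (5) is then $O(\varepsilon^{1-2/a}\log^4m)$. This is at most $m$ if the constant $c'$ is large enough.

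In both cases, the additional error $O(m^{-a})$ incurred in returning to $\mathcal F$ is within the stated bound. ∎

The same conclusions hold when the assumption is placed on the posterior probability, as in [5].

*Corollary 1:* Let $X$ have a fixed distribution $\mu$, let $Y=\pm1$, and use the (0,1) loss. Suppose that $u(x)=E(Y\mid X=x)$ belongs to a convex family $\mathcal U$ of functions into $[-1,1]$, with $\mathcal U=-\mathcal U$. The data are $n$ independent copies of $(X,Y)$.

i) If the minimax excess risk is $O(n^{-a})$, $a>0$, then $u$ can be estimated in $L_1(\mu)$, uniformly over $\mathcal U$, at the rate in Theorem 4 i).

ii) If the minimax error in estimating the Bayes risk is $O(n^{-a})$, $0<a\le1$, then $u$ can be so estimated at the rate in Theorem 4 ii).

*Proof:* The densities $f_u(x,y)=(1+yu(x))/2$ on $S\times\{-1,1\}$ have an envelope with $K=2$. Consider two equiprobable classes $Z=\pm1$ with densities $f_u$ and $f_v$. The pair $(X,ZY)$ has density $f_{(u-v)/2}$, and $(u-v)/2\in\mathcal U$. Samples of this pair can be produced from the class samples by tossing coins.

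A rule $\psi(x)$ for predicting $ZY$ gives the rule $y\psi(x)$ for predicting $Z$, with the same error. Both problems have Bayes risk $\frac12-\frac14\int|u-v|\,d\mu$. The hypotheses therefore bound $C_n$ or $B_n$ for the family $\{f_u\}$. Apply Theorem 4 and put $\hat u(x)=\hat f(x,1)-\hat f(x,-1)$. ∎

## VI. Extremal Examples

In this section there are two equiprobable classes and the loss is (0,1), so that $R_B(f,g)=(1-\|f-g\|)/2$. Define

$$\alpha_B=\sup\{a\ge0:B_n=O(n^{-a})\},$$

and define $\alpha_C$ and $\alpha_D$ similarly. The examples are on countable sets. They become families of densities on $[0,1]$ when each point is replaced by an interval.

The first construction uses a variant of the almost Euclidean subspaces of $L_1$ [19].

*Lemma 5:* For every $d\ge2$, there is a list of $O(d^7)$ vectors $z\in\mathbb R^d$ of length $\sqrt d$, with average zero and second moment matrix equal to the identity, such that

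$$\operatorname{avg}_z|\langle v,z\rangle|=c_d|v|+\omega(v).$$

Here $1/\sqrt3\le c_d\le1$, and $\omega$ has Lipschitz constant at most $1/(4\sqrt d)$. In particular, the average is at least $|v|/4$.

*Proof:* Take $T$ independent random orthonormal bases, multiply them by $\sqrt d$, and include the negatives of all the vectors. The moment conditions hold exactly. Let $\zeta$ be uniform on the sphere of radius $\sqrt d$, and put $c_d=E|\zeta_1|$. The bounds on $c_d$ follow from $E\zeta_1^2=1$ and $E\zeta_1^4\le3$.

Off finitely many hyperplanes,

$$\nabla\omega(v)=\operatorname{avg}_z\,z\operatorname{sign}\langle v,z\rangle-E\,\zeta\operatorname{sign}\langle v,\zeta\rangle.$$

For each $i$, the $i$th vectors of the scaled bases are $T$ independent copies of $\zeta$. They admit at most $(T+1)^d$ sign patterns. Symmetrization and the Hoeffding inequality, followed by averaging over $i$, bound the expected supremum of each absolute coordinate of $\nabla\omega$ by $O(d\sqrt{(\log T)/T})$. Thus

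$$E\sup_v|\nabla\omega(v)|=O\big(d^2\sqrt{(\log T)/T}\big).$$

Take $T$ to be a sufficiently large multiple of $d^6$. ∎

*Theorem 5:* For two equiprobable classes and the (0,1) loss, the triples $(\alpha_B,\alpha_C,\alpha_D)$ of convex families with more than one member are exactly the triples $(\alpha,\beta,\beta)$ satisfying

$$0\le\alpha\le\frac12,\qquad\frac\alpha{2-\alpha}\le\beta\le\alpha. \tag{8}$$

*Proof:* Lemma 1 and Theorem 4 give all the restrictions except $\alpha_B\le1/2$. To obtain this one, take distinct $f,g\in\mathcal F$ and put $g_t=(f+g)/2+t(f-g)$. The chi-square divergence of $g_t$ from $g_0$ is at most $4t^2$. The Bayes risks of $(g_t,g_0)$ and $(g_0,g_0)$ differ by $t\|f-g\|/2$. The two-point bound, with $t$ a small multiple of $n^{-1/2}$, gives $\alpha_B\le1/2$.

It remains to construct a family for each pair in (8). Constants may depend on $\alpha$ and $\beta$.

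*a) A family with the largest gap.* For $0<\beta<1/2$, put

$$\varrho=\min(1,1/\beta-2),\qquad\alpha^*=\min\{1/2,\,2\beta/(1+\beta)\}.$$

The space consists of disjoint blocks $j=1,2,\dots$. Block $j$ is the list of Lemma 5 in dimension $d_j$. A probability measure $\mu$ gives it mass $s_j$, spread uniformly. The parameters are

$$d_j=\lceil2^{j(1/\beta-2+\varrho)}\rceil,\qquad s_j=(2^\varrho-1)2^{-j\varrho},\qquad A_j=2^{-j(1-\varrho)-1}.$$

Let $\mathcal F_1$ consist of the $\mu$-densities that equal $1+\langle\theta_j,z\rangle$ on block $j$, where $\max_z|\langle\theta_j,z\rangle|\le A_j$. This family is convex, and its members lie between $1/2$ and $3/2$.

For two members with parameters $\theta_j$ and $\theta'_j$, put $v=s_j(\theta_j-\theta'_j)$. Block $j$ contributes

$$\tfrac12\{c_{d_j}|v|+\omega_j(v)\}\le s_jA_j\le2^{-j}$$

to their distance. The statistic equal to $z$ on block $j$ and zero elsewhere has mean $s_j\theta_j$, and its covariance matrix has norm at most $3s_j/2$. Splitting the samples therefore gives independent unbiased estimates $\hat v=v+\xi$ and $\hat v'=v+\xi'$, whose covariance matrices have norm $O(s_j/n)$. One has

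$$\Big|\sqrt{\langle\hat v,\hat v'\rangle_+}-|v|\Big|\le\frac{|\langle v,\xi+\xi'\rangle|}{|v|}+|\langle\xi,\xi'\rangle|^{1/2},$$

with the first term omitted if $v=0$. Since $E\langle\xi,\xi'\rangle^2=O(d_js_j^2/n^2)$, the right side has mean $O(d_j^{1/4}\sqrt{s_j/n})$. Also, by Lemma 5,

$$E|\omega_j(\hat v)-\omega_j(v)|=O(\sqrt{s_j/n}).$$

Estimate the contributions of the blocks with $2^j\le n^{\alpha^*}$, and ignore the rest. This gives

$$B_n(\mathcal F_1)=O\Big(n^{-\alpha^*}+n^{-1/2}\sum_{2^j\le n^{\alpha^*}}2^{j(1/\beta-2-\varrho)/4}\Big)=O(n^{-\alpha^*}\log n). \tag{9}$$

The same statistic estimates the density on block $j$ with expected $L_1$ error $O(\sqrt{d_js_j/n})$. Use it for $2^j\le n^\beta$, use the value $1$ elsewhere, take the positive part, and normalize. This gives $D_n(\mathcal F_1)=O(n^{-\beta})$.

For a lower bound, vary only $\theta_j$, on the sphere of radius $r_j=cA_j/\sqrt j$. A uniform unit vector $u\in\mathbb R^d$ satisfies $\Pr\{u_1\ge y\}\le e^{-dy^2/2}$ for $y\ge0$. The list has $e^{O(j)}$ members, so at least half of the sphere satisfies the constraint on $\theta_j$ if $c$ is small. The same inequality, with $y=1/2$, shows that this part contains at least $e^{d_j/8}/2$ points at mutual distances at least $r_j$.

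The corresponding densities are at mutual distances at least $s_jr_j/8$, and their mutual divergences are at most $8s_jr_j^2$. The ratio $d_j/(s_jA_j^2)$ has order $2^{j/\beta}$. Choose $2^j$ of order $n^\beta$, with a sufficiently large constant. The Fano inequality then yields

$$D_n(\mathcal F_1)\ge c'n^{-\beta}/\sqrt{\log n}. \tag{10}$$

Thus $\mathcal F_1$ has $\alpha_D=\beta$ and $\alpha_B\ge\alpha^*$.

*b) A family with no gap.* The following known result is used [9], [10]. There are constants $c_1,c_2>0$ such that, for large $d$, any estimate of the total variation distance between two unknown distributions on $d$ points, from at most $c_1d/\log d$ samples of each, has worst-case expected error at least $c_2$. In particular, the family of all distributions on a countably infinite set realizes $\alpha=\beta=0$.

For $0<\alpha\le1/2$, take disjoint blocks of $d'_j=\lceil2^{j(1/\alpha-1)}\rceil$ points. Let $\mathcal F_2$ be the convex family of distributions giving mass $2^{-j}$ to block $j$. The empirical distribution shows that

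$$D_n(\mathcal F_2)\le\sum_j\min\Big(2^{-j},\sqrt{d'_j2^{-j}/n}\Big)=O(n^{-\alpha}\log n).$$

Choose $2^j$ of order $(n\log n)^\alpha$ so that $2n2^{-j}\le c_1d'_j/\log d'_j$. With probability tending to one, each class has at most $2n2^{-j}$ samples in this block. Varying only this block and applying the quoted result gives $2^{j+1}B_n(\mathcal F_2)\ge c_2-o(1)$. Hence $\mathcal F_2$ has $\alpha_B=\alpha_D=\alpha$.

*c) Combination.* The case $\alpha=\beta$ is covered by b). Otherwise, (8) implies $0<\beta<\alpha\le\alpha^*$. Place $\mathcal F_1$ and $\mathcal F_2$ on disjoint spaces, and take all mixtures of one member of each with equal weights. The resulting family is convex, and its distances are the averages of the two component distances.

Each component receives at least $n/3$ samples from each class, except with exponentially small probability. The upper bounds for the components therefore combine. Holding one component fixed preserves the lower bounds for the other, up to constant factors. Thus $\alpha_B$ and $\alpha_D$ are the minima of their component values, namely $\alpha$ and $\beta$. In every case, Lemma 1 and Theorem 4 give $\alpha_C=\alpha_D$. ∎

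For example, take $\mathcal F_1$ with $\beta=1/3$. Its densities lie between $1/2$ and $3/2$, and its Bayes risk can be estimated with error $O(n^{-1/2}\log n)$. Yet no classifier has worst-case excess risk $O(n^{-a})$ for any $a>1/3$.

The last result shows that Assumption 1 cannot simply be removed. It lets two samples check whether their parameters agree without revealing those parameters. This idea comes from equality protocols [20], and the symmetric matrix identity used below is the one in Blom's key scheme [21].

*Theorem 6:* For each $0<\gamma\le1$, there is a family of distributions on a countable set with $B_n=O(e^{-cn})$, $c=c(\gamma)>0$, and with the following properties.

i) If $\gamma<1$, then $C_n\ge(1-\gamma)/2$ for every $n$.

ii) If $\gamma=1$, then $C_n=O(e^{-cn})$, but $D_n=1$ for every $n$.

*Proof:* For $d\ge2$, let $\mathbb F_q$ be the field with $q=2^d$ elements. A symmetric $d\times d$ matrix $\theta$ over this field has $r=d(d+1)/2$ free entries. Let $p_\theta$ be the polynomial of degree less than $r$ with these entries as coefficients. A sample from $f_\theta$ is

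- $(u,\theta u)$, with $u$ uniform on $\mathbb F_q^d$, with probability $\gamma$;
- $(y,p_\theta(y))$, with $y$ uniform on $\mathbb F_q$, with probability $1-\gamma$.

Different dimensions and the two kinds of samples occupy disjoint sets. The family consists of all the $f_\theta$.

Let the two classes have parameters $\theta$ and $\theta'$. If their dimensions differ, this is seen at once, and both risk estimation and classification are trivial. Suppose that the dimensions agree. The Bayes risk is $1/2$ if $\theta=\theta'$, and at most $r/q$ otherwise. Except with exponentially small probability, each class supplies at least $\gamma n/2$ samples of the first kind.

If $d\le\gamma n/4$, the vectors $u$ of a class fail to span $\mathbb F_q^d$ with probability at most $q^{d-\gamma n/2}\le2^{-\gamma n/4}$. Both matrices can then be recovered, except with exponentially small probability.

If $d>\gamma n/4$, take one sample $(u,\theta u)$ from the first class and one sample $(v,\theta'v)$ from the second. Check whether

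$$v^T(\theta u)=u^T(\theta'v). \tag{11}$$

This always holds when $\theta=\theta'$, and has probability at most $2/q$ otherwise. Estimate the Bayes risk by $1/2$ when (11) holds and by zero when it fails. This proves the bound on $B_n$.

When $\gamma=1$, the same method classifies. For small $d$, use the recovered matrices. For large $d$, assign a new point to the first class when it passes the check (11) against $(u,\theta u)$. The excess risk is exponentially small.

For the lower bound in i), fix $n$, take $d$ so large that $nd<r$, and draw $\theta$ and $\theta'$ independently and uniformly. The training samples of a class reveal linear functionals of its parameter that span a space of dimension at most $nd$. Any $r$ or fewer of the functionals $\theta\mapsto p_\theta(y)$, with distinct $y$, are linearly independent. At most $nd$ of them therefore belong to this space.

Consequently, for all but at most $2nd$ values of $y$, both $p_\theta(y)$ and $p_{\theta'}(y)$ are conditionally uniform. A new sample of the second kind with such a $y$ carries no information about its class. Every procedure thus has average error at least $(1-\gamma)(1-2nd/q)/2$. The average Bayes risk tends to zero as $d\to\infty$, which proves i).

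For the remaining claim in ii), draw $\theta$ uniformly. If $v$ is outside the span of the observed vectors $u$, then $v^T\theta v$ is conditionally uniform. This is seen by extending a basis of that span by $v$. Each value of $\theta v$ therefore has conditional probability at most $1/q$. For any density estimate,

$$1-E\|\hat f-f_\theta\|=E\sum_x\min(\hat f(x),f_\theta(x))\le q^{n-d}+q^{-1}.$$

Letting $d\to\infty$ gives $D_n=1$. ∎

## VII. Conclusions

For balanced priors and families that are convex or have an envelope, the Bayes risk can be estimated uniformly only when the densities can be. Classification has the same rate exponent as density estimation. Bayes risk estimation may have a better exponent, and for convex families with two equiprobable classes and the (0,1) loss, the possible gain is described exactly by (8).

These are worst-case statements, in which nearly equal class densities are allowed. They do not conflict with the fast classification rates available under margin conditions [22]. The density estimates in the converse theorems are obtained by a minimax argument. Neither their computational efficiency nor the optimality of the logarithmic factors is claimed.

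Two consequences bear on the questions raised in [1].

*1) The Comparison with Error Counting:* A holdout or leave-one-out count is unbiased for the expected risk of a rule trained on at most $n$ samples per class. Its worst-case error as an estimate of $R_B$ is therefore at least $C_n$. Under Assumptions 1 and 2, Theorem 4 shows that no such count, for any classifier, has a better rate exponent than substitution of the best density estimates. By (9) and (10), however, a direct estimate can improve on both methods by a power of $n$.

*2) The Feature Selection Problem:* On a product feature space, convexity and the existence of an envelope are preserved when features are discarded. Estimating the Bayes risk of a feature set can be substantially cheaper than designing its classifier. For a family with a fixed envelope integral, Theorem 2 limits the saving at fixed accuracies to a square root of the sample size.

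## References

[1] Z. Chen and K. S. Fu, "Nonparametric Bayes risk estimation for pattern classification," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-7, 1977.

[2] S. C. Fralick and R. W. Scott, "Nonparametric Bayes risk estimation," *IEEE Trans. Inform. Theory*, vol. IT-17, pp. 440–444, 1971.

[3] A. Antos, L. Devroye, and L. Györfi, "Lower bounds for Bayes error estimation," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 21, pp. 643–645, 1999.

[4] J. S. Marron, "Optimal rates of convergence to Bayes risk in nonparametric discrimination," *Ann. Statist.*, vol. 11, pp. 1142–1155, 1983.

[5] Y. Yang, "Minimax nonparametric classification—Part I: Rates of convergence," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2271–2284, 1999.

[6] M. Noshad, L. Xu, and A. Hero, "Learning to benchmark: Determining best achievable misclassification error from training data," arXiv:1909.07192, 2019.

[7] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, pp. 221–253, 1999.

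[8] Y. Han, J. Jiao, and R. Mukherjee, "On estimation of $L_r$-norms in Gaussian white noise models," arXiv:1710.03863, 2017.

[9] G. Valiant and P. Valiant, "The power of linear estimators," in *Proc. IEEE Symp. Foundations of Computer Science*, 2011.

[10] J. Jiao, Y. Han, and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[11] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Advances in Neural Information Processing Systems*, 2018.

[12] P. R. Gerber and Y. Polyanskiy, "Likelihood-free hypothesis testing," *IEEE Trans. Inform. Theory*, vol. 70, 2024.

[13] Z. Jia and Y. Polyanskiy, "Testing and estimation in orthosymmetric Gaussian sequence model," arXiv preprint, 2025.

[14] L. Babai and P. G. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," in *Proc. IEEE Conf. Computational Complexity*, 1997.

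[15] D. L. Burkholder, "Martingale transforms," *Ann. Math. Statist.*, vol. 37, pp. 1494–1504, 1966.

[16] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommun.*, vol. 19, pp. 385–403, 2008.

[17] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

[18] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Ann. Statist.*, vol. 13, pp. 768–774, 1985.

[19] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, vol. 139, pp. 53–94, 1977.

[20] A. Ambainis, "Communication complexity in a 3-computer model," *Algorithmica*, vol. 16, pp. 298–301, 1996.

[21] R. Blom, "An optimal class of symmetric key generation systems," in *Proc. EUROCRYPT*, 1984.

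[22] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, vol. 35, pp. 608–633, 2007.
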